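# Signed Private Synthetic Data Beyond the Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ points of $[0,1]^d$ whose support has packing-growth dimension $k\ge2$, the optimal $1$-Wasserstein error of $\varepsilon$-differentially private synthetic data is of order $(\varepsilon n)^{-1/k}$. This error is a supremum over all Lipschitz statistics, including those tailored to the privacy noise. We determine the optimal error for statistics that are unknown to the mechanism but do not depend on its random coins. All rates are for fixed $d$, fixed geometric constants and $\varepsilon\le1$, up to logarithmic factors.

For one Lipschitz statistic the minimax error is $(\varepsilon n)^{-1/k-1/d}$. On an unknown $C^2$ manifold it is $(\varepsilon n)^{-2/k}$, the square of the Wasserstein rate. One pure $\varepsilon$-private mechanism attains both rates without knowing the geometry, in expected time $\widetilde O(n+(\varepsilon n)^2)$. It outputs points with signed weights, and we show that negative weights are necessary. The lower bounds hold for every $(\varepsilon,1/(12n))$-private release, in any format. More generally, we find the minimax rate for every Hölder smoothness and every family size up to $2^{\varepsilon n}$.

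For fixed $\varepsilon$, assuming indistinguishability obfuscation and one-way functions, polynomial-time releases cannot improve the Lipschitz exponents even for statistics given by circuits of $n^\zeta$ bits, for any fixed $\zeta>0$.

## 1 Introduction

Under differential privacy, a bounded statistic that is specified in advance can be released with error $O(1/(\varepsilon n))$ [1]. Synthetic data address a harder task: the release comes first, and the statistics are supplied later by people who have no access to the original records.

The usual way to cover all such statistics is to bound the Wasserstein distance $W_1$. On $[0,1]^d$ with $d\ge2$, its optimal order is $(\varepsilon n)^{-1/d}$ [2, 3]. Zare Moayedi, Asadi, Yassaee and Aminian [4] replace $d$ by the packing-growth dimension $k\ge2$ of the data, without knowing the support or $k$, and prove that the exponent $1/k$ is sharp. He [5] obtains a related guarantee. Under $W_1$, therefore, not knowing the support costs nothing in the exponent.

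These lower bounds leave a basic question open. The function that witnesses a large Wasserstein distance may change with every realization of the noise. An analyst who evaluates a given loss, or selects among a million given models, does not encounter that function. *How accurately can one private release answer statistics that it is not told about, and how does the geometry of the data affect the answer?*

### 1.1 Our Approach

Write $N=\varepsilon n$. A private mechanism can locate about $N$ occupied cells. It can afford to add noise to about $N^2$ cells, because centered noise cancels in any fixed statistic. The cancellation is lost when negative counts are truncated.

This suggests using two scales. We locate the support $S_X$ at scale $s=N^{-1/k}$, and then tile its $s$-neighborhood with $N^2$ cells of side $t$. In terms of the external packing number of [4], the resolution solves
$$N^{\rm ext}_{\rm pack}(S_X;s,t)\approx N^2,$$
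which gives $t=N^{-1/k-1/d}$. If the support is locally flat, a thinner neighborhood suffices and $t$ decreases further. Our mechanism finds such a neighborhood by privately fitting an ellipsoid in each cell of a pruned tree.

**Main results (informal).** Fix $2\le k\le d$ and the geometric constants, and let $\varepsilon\le1$. Up to logarithms, the minimax error for one Lipschitz statistic that does not depend on the mechanism's coins is as follows.

| Output and support | Support unknown | Support public |
|---|---|---|
| Probability measure, dimension $k$ | $N^{-1/k}$ | $N^{-1/k}$ |
| Any output, dimension $k$ | $N^{-1/k-1/d}$ | $N^{-2/k}$ |
| Any output, $C^2$ manifold of dimension $k$ | $N^{-2/k}$ | $N^{-2/k}$ |

The upper bound in the first row is from [4]. The other two rows are attained by signed synthetic data. When $k<d$, an unknown support thus has a polynomial cost, and this cost disappears under bounded curvature.

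**Our contributions.**

1. We give a pure private mechanism that adapts to the dimension and flatness of the support and to the smoothness of the statistics (Theorem 1).
2. We prove a lower bound that matches it up to logarithms, for arbitrary releases with $\delta\le1/(12n)$ (Theorem 2). The two theorems cover families of $2^u$ statistics for all $1\le u\le N$. The Wasserstein rate is the endpoint $u=N$.
3. We show that weighted data need negative weights and nearly $N^2$ points to attain the last two rows (Proposition 1).
4. Under cryptographic assumptions, we extend the Lipschitz lower bound to small circuits and polynomial-time releases (Theorem 3).

### 1.2 Related Work

Wasserstein guarantees that exploit structure in the data appear in [4, 5, 7, 8]. For smooth statistics, Ding, He and Zhu [6] obtain the exponent $\min\{1,\beta/d\}$ uniformly over a smoothness class of order $\beta$. Signed measures occur in [2, 3] as an intermediate step, before projection onto probability measures. Without privacy, recovery of an unknown manifold contributes its own term to the minimax rates of Tang and Yang [9].

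It is well known that a noisy histogram on $M$ cells answers $2^u$ fixed queries with error about $\sqrt{uM}/N$ [10]. Our upper bound for a *public* support is a multiscale form of this fact. Limits on non-interactive release go back to [1], and related square-root bounds hold for two-party privacy [11]. The new questions here concern unknown supports.

**Techniques.** Our ellipsoid fit is a private version of ellipsoidal rounding [12], similar in spirit to private preconditioning [13]. The pruned traversal follows [4]. The lower bound varies a bias parameter, as fingerprinting arguments do [14]. Dwork et al. [15] used pseudorandom functions to prove hardness of synthetic data. Kowalczyk, Malkin, Ullman and Zhandry [16] combined obfuscation with a second-moment argument to handle arbitrary outputs on small universes. We follow their general strategy, but their universe size $\widetilde O(n^7)$ would not give our exponents, so we prove the required estimate directly.

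### 1.3 Organization

Sections 2 and 3 give definitions and background. Section 4 describes the mechanism. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. Complete proofs are in Appendices A–C.

## 2 Preliminaries

**Notation and setup.** We equip $\Omega=[0,1]^d$ with the $\ell_\infty$ metric. A dataset $X\in\Omega^n$ has support $S_X$ and empirical measure $\mu_X$. We write $\nu(f)=\int f\,d\nu$. Throughout,
$$0<\varepsilon\le1,\qquad N=\varepsilon n\ge2,\qquad L=\lceil2\log_2N\rceil,\qquad 1\le u\le N.$$
Constants in $\lesssim$ depend only on $d$ and on the parameters $A,\beta$ below. The notation $\widetilde O$ also hides powers of $\log n$.

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(X')\in E)+\delta$ for all events $E$ and all $X,X'$ differing in one record. It is $\varepsilon$-DP if $\delta=0$. The distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$.

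**Statistics and utility.** For $\beta>0$ put $l=\lceil\beta\rceil-1$. The class $\mathcal H^\beta$ consists of the functions on $\Omega$ whose partial derivatives of orders $1,\dots,l$ are bounded by $1$, and whose derivatives of order $l$ are $(\beta-l)$-Hölder with constant $1$. Thus $\mathcal H^1$ is the class of $1$-Lipschitz functions.

A *release* consists of a mechanism and an answering rule. The rule receives the mechanism's output and a family $\mathcal F$, and returns estimates $\widehat\mu(f)$ for $f\in\mathcal F$. Its error is
$$\mathrm{Err}(X,\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\widehat\mu(f)-\mu_X(f)|.$$
The mechanism is not given $\mathcal F$. The family may depend on $X$, but not on the mechanism's coins. *Signed synthetic data* means a finitely supported signed measure $\nu$, with $\widehat\mu(f)=\nu(f)$.

**Packing growth and flatness.** Let $N_{\rm pack}(S,r)$ be the largest size of a subset of $S$ with pairwise distances at least $r$. For $k\in[d]$, $\gamma\in[1,2]$ and $A\ge1$, let $\mathcal X(k,\gamma,A)$ be the set of $X\in\Omega^n$ such that, for all $0<r\le1$:

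1. $N_{\rm pack}(S_X,r)\le Ar^{-k}$;
2. every subset of $S_X$ of diameter at most $r$ lies within distance $Ar^\gamma$ of an affine $k$-plane.

For $\gamma=1$ the second condition is automatic, and we recover the packing-growth condition of [4] up to constants depending on $d$. Data on a compact $k$-dimensional $C^2$ submanifold satisfy both conditions with $\gamma=2$ and with $A$ depending on the manifold.

**The rate.** Define
$$\alpha=\frac2d+\frac{\gamma(d-k)}{kd},\qquad
\Psi=\max\left\{\frac{u^{\beta/d}}{N^{\beta\alpha}},\ \Big(\frac{u}{N^2}\Big)^{\beta/k},\ \frac{u^{1-\beta/k}}{N},\ \frac1N\right\}.\tag{1}$$
The exponent $\alpha$ runs from $1/k+1/d$ at $\gamma=1$ to $2/k$ at $\gamma=2$. At the two extreme family sizes,
$$\Psi=N^{-\min\{1,\beta\alpha\}}\quad(u=1),\qquad\Psi=N^{-\min\{1,\beta/k\}}\quad(u=N).$$

## 3 Background on Multiscale Expansions

The mechanisms of [3, 4] perturb the counts in a hierarchy of cells. We perturb local polynomial moments, which also handles smooth statistics.

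**Dyadic hierarchy.** For $0\le j\le L$, partition $\Omega$ into level-$j$ dyadic cubes of side $2^{-j}$, with a fixed boundary convention. The parent of $Q$ is $Q^-$.

**Interpolation.** Let $p$ be the least power of two with $p\ge d$. Let $Z_Q$ be the centers of the $p^d$ congruent subcubes of $Q$. Tensor-product Lagrange interpolation
$$I_Qf=\sum_{z\in Z_Q}f(z)\ell_{Q,z}$$
reproduces polynomials of degree less than $p$ in each variable. The constant $\Lambda=\sup_{x\in Q}\sum_z|\ell_{Q,z}(x)|\ge1$ depends only on $d$. For the root, set $I_{Q^-}f=f(\mathbf 0)$. Define
$$\Delta_{Q,z}(f)=f(z)-(I_{Q^-}f)(z),\qquad n_{Q,z}=\sum_{i:\,x_i\in Q}\ell_{Q,z}(x_i).$$
Each $\Delta_{Q,z}$ is a signed measure with $O(1)$ atoms and total mass zero.

**Expansion of a statistic.** Let $f\in\mathcal H^\beta$ with $\beta\le d$. Comparison with a Taylor polynomial gives $\sup_Q|f-I_Qf|\lesssim2^{-j\beta}$ on a level-$j$ cube, and hence $|\Delta_{Q,z}(f)|\lesssim2^{-j\beta}$. Also $I_Qf-I_{Q^-}f=\sum_z\Delta_{Q,z}(f)\ell_{Q,z}$. Telescoping over the cubes that contain each record yields
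$$\mu_X(f)=f(\mathbf 0)+\frac1n\sum_{j=0}^L\ \sum_{Q\text{ of level }j}\ \sum_{z\in Z_Q}n_{Q,z}\Delta_{Q,z}(f)+O(2^{-L\beta}).\tag{2}$$

## 4 Algorithms

The mechanism first encloses most of the data in ellipsoids. It then releases noisy terms of (2) for cubes that meet these ellipsoids.

### 4.1 Pruned Ellipsoid Fit

Let $\mathbb B$ be the Euclidean unit ball and $\omega=2^{-d-1}$. Fix finite rational $\omega/4$-nets of the Euclidean unit sphere and of $[-1,1]$. Let $\mathcal S$ be the family of slabs
$$H=\{y:|\langle y,v\rangle-b|\le\omega\},$$
with $v$ and $b$ in these nets. Any subset of $\mathbb B$ that has width at most $\omega$ in some direction lies in a member of $\mathcal S$.

For such a slab, put $\Phi_H(y)=bv+2y-2(1-\omega)\langle y,v\rangle v$. The ellipsoid $\Phi_H(\mathbb B)$ has semi-axis $2\omega$ along $v$ and semi-axis $2$ in the orthogonal directions. It therefore contains $\mathbb B\cap H$ and has half the volume of $\mathbb B$.

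Write $\bar x=x+[-2^{-L},2^{-L}]^d$. A set *holds* $x$ if it contains $\bar x$. With a sufficiently large constant $C_d$, set
$$T=d(L+\lceil\log_2(2d)\rceil)+1,\qquad\sigma_1=\frac{4(L+1)T|\mathcal S|}{\varepsilon},\qquad\tau=C_d\sigma_1L.$$

> **Algorithm 1: Fit$(Q)$**
>
> 1. Set $\Phi(y)=2dy$.
> 2. Repeat $T$ times:
>    - For each $H\in\mathcal S$, count the records in $Q$ that are held by $\Phi(\mathbb B)$ but not by $\Phi(H)$. Add independent $\mathrm{Lap}(\sigma_1)$ noise to each count.
>    - If all noisy counts exceed $\tau$, return $E_Q=\Phi(\mathbb B)$.
>    - Otherwise take the first $H$ with noisy count at most $\tau$, and replace $\Phi$ by $\Phi\circ\Phi_H$.
> 3. Return $E_Q=\emptyset$. In this case $Q$ is *pruned*.

### 4.2 Adaptive Signed Synthesis

Put $\sigma_2=4(L+1)\Lambda/\varepsilon$ and $\varphi(M)=\min\{M,\sqrt{uM}\}$.

> **Algorithm 2: Adaptive Signed Synthesis** (input $X,\varepsilon,u$)
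>
> 1. Run Fit on the root and, down to level $L$, on all children of every visited cube that is not pruned.
> 2. Let $U_i$ be $2\tau T$ times the number of visited cubes of level at most $i$.
> 3. For $0\le i\le j\le L$, let $\mathcal L_{ij}$ list the level-$j$ cubes whose level-$i$ ancestor $Q$ was visited and whose closure meets $E_Q$. Give this list the score $(U_i+\sigma_2\varphi(|\mathcal L_{ij}|))/n$.
> 4. For each $j$, add the empty list as a candidate with score $1$. Let $\mathcal L_j$ be a candidate of least score, and let $B_j$ be its score.
> 5. With independent $\lambda_{Q,z}\sim\mathrm{Lap}(\sigma_2)$, output
> $$\nu=\delta_{\mathbf 0}+\frac1n\sum_{j=0}^L\sum_{Q\in\mathcal L_j}\sum_{z\in Z_Q}(n_{Q,z}+\lambda_{Q,z})\Delta_{Q,z}.$$

The output has total mass one. The algorithm uses none of $k,\gamma,A,\beta$.

## 5 Theoretical Guarantees

**Theorem 1 (Adaptive upper bound).** *Algorithm 2 is $\varepsilon$-DP on $\Omega^n$. Its output has $O(LN^2/u)$ atoms. With unit-cost arithmetic and noise sampling, its expected running time is $\widetilde O(n+N^2/u)$.*

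*For all $k\in[d]$, $\gamma\in[1,2]$, $A\ge1$ and $\beta>0$, every $X\in\mathcal X(k,\gamma,A)$ and every $\mathcal F\subseteq\mathcal H^\beta$ with $|\mathcal F|\le2^u$ satisfy*
$$\mathrm{Err}(X,\mathcal F)\lesssim L^5\,\Psi.$$
*When $u=N$, the bound also holds for $\mathcal F=\mathcal H^\beta$.*

*Proof sketch.* Each fit loses few records. It stops only when the ellipsoid is comparable to the convex hull of the records it holds, so the ellipsoid inherits the flatness of the data. Level $j$ then contributes error $O(2^{-j\beta}B_j)$, and balancing the two parts of the score gives (1). See Appendix A.

**Remark 1 (Public support).** Suppose a public set $S\supseteq S_X$ satisfies the packing condition. The list of level-$j$ cubes meeting $S$ misses no record and has size $O(2^{jk})$. Using these lists, the same proof gives (1) with $\alpha=2/k$, without any flatness assumption.

## 6 Lower Bound and Sharpness

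**Theorem 2 (Lower bound for arbitrary releases).** *Let $k\in[d]$, $\gamma\in[1,2]$, $\beta>0$ and $\delta\le1/(12n)$. For every $(\varepsilon,\delta)$-DP release there are $X\in\mathcal X(k,\gamma,1)$ and $\mathcal F\subseteq\mathcal H^\beta$ with $|\mathcal F|\le2^u$ such that*
$$\mathrm{Err}(X,\mathcal F)\gtrsim\Psi.$$
*For $u=1$ a single statistic suffices. For $\gamma=2$ the data may be taken on the fixed cube $[0,1]^k\times\{0\}^{d-k}$.*

*Proof sketch.* We plant one point in each of $m$ thin boxes, at one of $K$ possible positions. The statistic takes random values that are biased only at the planted positions. An accurate answer must respond to the bias. By privacy, it cannot respond much more to a planted position than to the other positions in its box. Bessel's inequality then bounds the response by $O(\sqrt{m/K})$, plus a small term from $\delta$. See Appendix B.

In particular, one release can answer each $\beta$-smooth statistic with the error $1/N$ of a dedicated Laplace mechanism, up to logarithms, exactly when $\beta\ge1/\alpha$. This threshold is $kd/(k+d)$ for $\gamma=1$ and $k/2$ for $\gamma=2$.

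The next result explains the form and size of our output.

**Proposition 1 (Negative weights and output size).** *Consider an $(\varepsilon,\delta)$-DP mechanism with $\delta\le1/(12n)$ that outputs a measure $\nu$, and let $\widehat\mu(f)=\nu(f)$.*

*(a) If $\nu$ is always a probability measure, then $\mathrm{Err}(X,\{f\})\gtrsim N^{-\beta/k}$ for some $f\in\mathcal H^\beta$ and some $X$ on $[0,1]^k\times\{0\}^{d-k}$.*

*(b) If $\nu$ is signed and always has at most $M$ atoms, where $1\le M\le N^2$, then $\mathrm{Err}(X,\{f\})\gtrsim(N^2/M)^{\beta/(2d)}N^{-\beta\alpha}$ for some $f\in\mathcal H^\beta$ and $X\in\mathcal X(k,\gamma,1)$.*

The statistics in Theorem 2 have long descriptions. For efficient releases, short ones are equally hard. Restrict the data to the grid of spacing $2^{-\lceil3\log_2n\rceil}$. A *Lipschitz circuit* is a Boolean circuit computing a $1$-Lipschitz function from this grid to the dyadic rationals.

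**Theorem 3 (Small circuits).** *Fix $2\le k\le d$, $\gamma\in[1,2]$, $\varepsilon\in(0,1]$ and $\zeta\in(0,1)$. Assume that one-way functions and indistinguishability obfuscation exist, both secure against polynomial-size circuits.*

*Consider an $(\varepsilon,1/(12n))$-DP release whose mechanism and answering rule run in time polynomial in $n$, where the rule receives a statistic as a circuit. For all large $n$, there are a grid dataset $X\in\mathcal X(k,\gamma,1)$ and a Lipschitz circuit $f$ of at most $n^\zeta$ bits such that*
$$\mathrm{Err}(X,\{f\})\gtrsim N^{-\alpha}.$$
*For signed synthetic data, one-way functions alone suffice.*

The proof is in Appendix C. Conversely, Theorem 1 with $u=n^\zeta+1$ gives error $\widetilde O(n^{\zeta/k}N^{-\alpha})$ for all these circuits simultaneously, so the analyst may choose one after seeing the release. The two exponents agree as $\zeta\to0$.

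Without a time bound, the mechanism of [17] answers all these circuits with error $\widetilde O((n^\zeta/N)^{1/3})$. For $\alpha<1/3$ and small $\zeta$, the obstruction in Theorem 3 is therefore computational.

## 7 Conclusion

For $k\ge2$, the Wasserstein exponent $1/k$ is also the limit of ordinary synthetic data on a single Lipschitz statistic. Signed weights improve it to $1/k+1/d$ under packing growth, and to $2/k$ on $C^2$ manifolds. No other form of release has a better worst-case exponent when $\delta\le1/(12n)$.

**Limitations.** The constants grow at least exponentially with $d$ in our analysis, and the bounds differ by a factor $L^5$. We have not tested the mechanism empirically. Negative weights are suitable for averages, but they can make a convex training objective nonconvex. The improved rates do not cover statistics chosen from an unrestricted class after the noise is seen.

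## Appendix A. Signed synthesis under packing growth

### A.1 Privacy

Consider the transcript of all noisy counts in Step 1. A fixed transcript determines which counting queries were asked. Each record contributes to at most $(L+1)T|\mathcal S|$ of them. Replacing a record therefore changes the density of the transcript by a factor of at most
$$\exp\big(2(L+1)T|\mathcal S|/\sigma_1\big)=e^{\varepsilon/2}.$$

Steps 2–4 are post-processing. The moments in Step 5 have $\ell_1$ sensitivity at most $2(L+1)\Lambda$, so that step is $\varepsilon/2$-DP. Composition gives $\varepsilon$-DP.

### A.2 Tools

For real $m\ge1$, put $u_m=\min\{u,m\}$ and
$$R(m)=\max\big\{(u_m/m^2)^{1/k},\ u_m^{1/d}m^{-\alpha}\big\}.$$

**Lemma 1.** *The function $R$ is continuous and decreasing, with $R(1)=1$ and $R(m)\le m^{-1/k}$. Moreover,*
$$\Psi=\max_{1\le m\le N}\frac mN\,R(m)^\beta.$$

*Proof.* Since $\alpha\ge1/k+1/d$ and $u_m\le m$, we have $R(m)\le m^{-1/k}$, with equality on $[1,u]$. On $[u,\infty)$, $R$ is a maximum of two decreasing powers of $m$. Hence the displayed maximum is attained at $1$, $u$ or $N$. These three points give the terms of (1). ∎

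**Lemma 2.** *Let $\lambda$ have $M$ independent $\mathrm{Lap}(\sigma)$ coordinates, and let $Y\subseteq[-1,1]^M$ have at most $2^u$ elements. Then $\mathbb E\max_{y\in Y}|\langle y,\lambda\rangle|\le4\sigma\varphi(M)$. The bound $\sigma M$ holds with no restriction on $|Y|$.*

*Proof.* The bound $\sigma M$ is the triangle inequality, and it settles the case $M<4u$. Otherwise put $s=\sqrt{u/M}/\sigma\le1/(2\sigma)$. Then
$$\mathbb Ee^{\pm s\langle y,\lambda\rangle}\le(1-s^2\sigma^2)^{-M}\le e^{2u}.$$
By Jensen's inequality, the expected maximum is at most $(\ln2^{u+1}+2u)/s\le4\sigma\sqrt{uM}$. ∎

### A.3 Geometry of the fitted ellipsoids

Sample in advance all $O(2^{dL}T)$ noise variables that Step 1 could use. Let $\mathcal G$ be the event that they all have absolute value at most $\tau$. We choose $C_d$ so that $\Pr(\mathcal G^c)\le2^{-dL}$.

**Lemma 3.** *On $\mathcal G$, every visited cube without records is pruned, and at most $U_i$ records lie outside the cubes of $\mathcal L_{ij}$. If also $X\in\mathcal X(k,\gamma,A)$, then with $r=2^{-i}$ and $t=2^{-j}$,*
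$$U_i\lesssim L^4r^{-k}/\varepsilon,\qquad|\mathcal L_{ij}|\lesssim t^{-k}+t^{-d}r^{\gamma(d-k)}.$$

*Proof.* In a cube without records, all noisy counts are at most $\tau$. Such a cube is pruned.

*Missed records.* The initial ellipsoid holds every record. A record held by both $\Phi(\mathbb B)$ and $\Phi(H)$ is still held after the update, so each update loses at most $2\tau$ records. After $T$ updates the volume is smaller than that of $2^{-L}\mathbb B$, and no record is held. Thus, whether or not $Q$ is pruned, at most $2\tau T$ of its records lie outside $E_Q$.

A record missed by $\mathcal L_{ij}$ lies in $Q\setminus E_Q$ for some visited $Q$ of level at most $i$. There are therefore at most $U_i$ such records.

*Visited cubes.* Color the level-$i$ cubes by the parities of their indices. Points in distinct cubes of the same color are at distance at least $r$. Hence at most $2^dAr^{-k}$ level-$i$ cubes are occupied. Every visited cube other than the root has an occupied parent. Summing over levels and using $\tau T\lesssim L^4/\varepsilon$ gives the bound on $U_i$.

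*Shape.* Suppose that $Q$ has level $i$ and $E_Q=\Phi(\mathbb B)$ is nonempty. In the last round every noisy count exceeded $\tau$, so every true count was positive.

Let $W$ be the convex hull of the boxes $\bar x$ of those records in $Q$ that $E_Q$ holds. The convex set $\Phi^{-1}(W)\subseteq\mathbb B$ lies in no slab of $\mathcal S$. Its width therefore exceeds $\omega$ in every direction. Width is the support function of the difference body, so
$$\Phi^{-1}(W)-\Phi^{-1}(W)\supseteq\omega\mathbb B,\qquad\text{and hence}\qquad E_Q-E_Q\subseteq\frac2\omega(W-W).$$

By flatness and $2^{-L}\le t\le r$, all vectors in $W-W$ have length $O(r)$ and lie within $O(r^\gamma+t)$ of one $k$-dimensional subspace. The level-$j$ cubes meeting $E_Q$ thus fit in a rotated box with $k$ sides $O(r)$ and $d-k$ sides $O(r^\gamma+t)$. Comparing volumes, their number is
$$O\big((r/t)^k(1+r^\gamma/t)^{d-k}\big).$$
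Summing over the $O(r^{-k})$ occupied cubes finishes the proof. ∎

### A.4 Accuracy

If $\beta>d$, then $\mathcal H^\beta\subseteq d\,\mathcal H^d$, and $\Psi=1/N$ for both smoothness orders by Lemma 1. We may therefore assume $\beta\le d$.

Condition on Step 1, and let $M_j$ be the number of records missed by $\mathcal L_j$. The omitted level-$j$ terms of (2) total $O(2^{-j\beta}M_j/n)$. Applying Lemma 2 to the noise at each level gives
$$\mathbb E\Big[\sup_{f\in\mathcal F}|\nu(f)-\mu_X(f)|\ \Big|\ \text{Step 1}\Big]\lesssim2^{-L\beta}+\sum_{j=0}^L2^{-j\beta}\,\frac{M_j+\sigma_2\varphi(|\mathcal L_j|)}n.\tag{3}$$

The first term is at most $N^{-2\beta}\le\Psi$. Each fraction is at most $2$, so the event $\mathcal G^c$ contributes $O(L/N)$ in expectation. On $\mathcal G$, each fraction is at most $B_j$. It remains to show that on $\mathcal G$,
$$t^\beta B_j\lesssim L^4\Psi\qquad\text{for }t=2^{-j}.$$

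If $t\le R(N)$, this follows from $B_j\le1$.

Otherwise $t=R(m)$ for some $m\in[1,N]$. Let $r=2^{-i}$ be the least power of two with $r\ge m^{-1/k}$. Then $t\le r\le1$, so $\mathcal L_{ij}$ is a candidate. The definitions of $R$ and $\alpha$ give
$$r^{-k}\le m,\qquad t^{-k}\le\frac{m^2}{u_m},\qquad t^{-d}r^{\gamma(d-k)}\lesssim\frac{m^{\alpha d}}{u_m}\,m^{2-\alpha d}=\frac{m^2}{u_m}.$$
By Lemma 3, $U_i\lesssim L^4m/\varepsilon$ and $|\mathcal L_{ij}|\lesssim m^2/u_m$. The second bound implies $\varphi(|\mathcal L_{ij}|)\lesssim m$, both when $m\le u$ and when $m>u$. Hence
$$t^\beta B_j\lesssim L^4\,\frac mN\,R(m)^\beta\le L^4\Psi.$$
Summing over $j$ proves the error bound.

A list with more than $N^2/u$ cubes has $\varphi>N$. Its score exceeds $1$, so it is never selected. When $u=N$, every selected list thus has $\varphi(|\mathcal L_j|)=|\mathcal L_j|$. The last assertion of Lemma 2 then gives (3) for $\mathcal F=\mathcal H^\beta$.

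### A.5 Output size and expected runtime

The bound $|\mathcal L_j|\le N^2/u$ gives the number of atoms.

On $\mathcal G$, Step 1 visits $O(nL)$ cubes and takes time $O(nLT)$. The event $\mathcal G^c$ adds only $O(nLT)$ to the expectation, since the full tree has $O(2^{dL})$ cubes.

The closed subcubes of $Q$ that meet the convex set $E_Q\cap\overline Q$ form a connected family under touching. They can be listed by graph search. Finding a first cube and testing a neighbor are convex quadratic programs of constant size. We abandon any list once it exceeds $N^2/u$ cubes. There are $O(L^2)$ lists, so the total time is $\widetilde O(n+N^2/u)$. This completes the proof of Theorem 1. ∎

## Appendix B. Main lower bound

### B.1 A planted-bias lemma

Let $V=[m]\times[K]$. For $a\in[K]^m$, call the positions $(i,a_i)$ *planted*. Let $P_{a,\theta}$ be the law of $g\in\{0,1\}^V$ with independent bits of mean $\theta$ at planted positions and mean $1/2$ elsewhere. Write
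$$\bar g(a)=\frac1m\sum_ig(i,a_i).$$

**Lemma 4.** *Let $\mathcal M$ be $(1,\delta')$-DP on $[K]^m$ with $m\delta'\le1/4$, and let $D(z,g)\in[0,1]$. Draw $a\in[K]^m$ and $\theta\in\{1/4,3/4\}$ uniformly and independently. Given these, draw $g\sim P_{a,\theta}$ and $Z=\mathcal M(a)$ independently. Then*
$$\mathbb E|D(Z,g)-\bar g(a)|\ge1/8$$
*under either of the following conditions:*

*(i) $K\ge1024m$;*

*(ii) for some $M\ge1$, $K\ge64\sqrt M$ and each $D(z,\cdot)$ depends on at most $M$ bits.*

*Proof.* For $\theta\in[1/4,3/4]$, let $F(\theta)=\mathbb ED(Z,g)$. Put
$$\partial_vD(z,g)=D(z,g^{v\to1})-D(z,g^{v\to0}),$$
where the superscript overwrites one bit. Let $h_{i,b}(z,a)$ be the mean of $\partial_{(i,b)}D(z,g)$ when $g$ is drawn from $P_{a,\theta}$ and row $i$ is then replaced by fair bits. We have $|h_{i,b}|\le1$, and $h_{i,b}(z,a)$ does not depend on $a_i$.

*Step 1: differentiation.* The quantity $\partial_{(i,a_i)}D$ ignores the only biased bit of row $i$. The product rule therefore gives
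$$F'(\theta)=\sum_i\mathbb E\,\partial_{(i,a_i)}D(Z,g)=\sum_i\mathbb E\,h_{i,a_i}(Z,a).$$

*Step 2: privacy.* Let $b$ be uniform on $[K]\setminus\{a_i\}$, and let $a'$ be $a$ with $a_i$ replaced by $b$. The pair $(a,a')$ is exchangeable, so
$$\mathbb E|h_{i,a_i}(\mathcal M(a),a)|\le e\,\mathbb E|h_{i,a_i}(\mathcal M(a'),a)|+\delta'=e\,\mathbb E|h_{i,b}(Z,a)|+\delta'.\tag{4}$$

*Step 3: orthogonality.* Fix $z$ and $a$. Put $\pi(1)=\theta$ and $\pi(0)=1-\theta$. For $b\ne a_i$, define
$$\phi_{i,b}(g)=\frac{2g(i,b)-1}{\pi(g(i,a_i))}.$$
Let $D_{yy'}$ be the conditional mean of $D(z,g)$ given $g(i,b)=y$ and $g(i,a_i)=y'$. Under $P_{a,\theta}$,
$$\mathbb E[D(z,g)\phi_{i,b}(g)]=\frac12\sum_{y'\in\{0,1\}}(D_{1y'}-D_{0y'})=h_{i,b}(z,a).\tag{5}$$
The functions $\phi_{i,b}$ are orthogonal, because each contains a fair sign that appears in no other. Their squared norms equal $1/\theta+1/(1-\theta)\le16/3$. By Bessel's inequality,
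$$\sum_i\sum_{b\ne a_i}h_{i,b}(z,a)^2\le16/3.\tag{6}$$

*Step 4: conclusion.* Suppose that at most $M_0$ terms of (6) are nonzero, for every $z$ and $a$. By (4), (6) and Cauchy–Schwarz,
$$F'(\theta)\le\frac e{K-1}\sqrt{\frac{16M_0}3}+\frac14.$$
We may take $M_0=m(K-1)$ in case (i) and $M_0=M$ in case (ii). In both cases $F'\le0.45$, so $F(3/4)-F(1/4)\le0.225$. Given $\theta$, the mean of $\bar g(a)$ is $\theta$. The expected error is therefore at least $(0.5-0.225)/2>1/8$. ∎

### B.2 Construction of the hard family

Let $m\le N$ be a power of $2^k$, possibly $1$. Put
$$s=\tfrac12m^{-1/k},\qquad w=(s/4)^\gamma,\qquad q=\lfloor1/\varepsilon\rfloor.$$
Divide $[0,1/2]^k$ into $m$ cubes of side $s$. Box $i$ is the product of $[0,w]^{d-k}$ with the closed cube of side $s/2$ concentric with the $i$th cube.

For a power of two $t\le s/4$, the number of points of $t\mathbb Z^d$ in each box is at least
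$$\Big(\frac s{2t}\Big)^k\max\Big\{1,\frac wt\Big\}^{d-k}\gtrsim\frac1m\max\big\{t^{-k},\ t^{-d}m^{2-\alpha d}\big\}.\tag{7}$$
The bound by the first term remains valid if we take $w=0$. Whenever this number is at least $K$, let $z_{i,1},\dots,z_{i,K}$ be the first $K$ lattice points of box $i$ in lexicographic order.

**Datasets.** For $a\in[K]^m$, let $X_a$ contain $q$ copies of each $z_{i,a_i}$, in a fixed order, followed by $n-mq\ge0$ copies of the origin.

We check that $X_a\in\mathcal X(k,\gamma,1)$.

- For $r\le s$, the support has at most $m+1\le s^{-k}\le r^{-k}$ points.
- For $r>s>w$, an $r$-separated subset projects to an $r$-separated subset of $[0,1/2)^k$. It has at most $\lceil1/(2r)\rceil^k\le r^{-k}$ points.
- Distinct support points are at least $s/4$ apart, so flatness is trivial for $r<s/4$. For $r\ge s/4$, the whole support is within $w\le r^\gamma$ of $\mathbb R^k\times\{0\}$.

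By group privacy, an $(\varepsilon,\delta)$-DP mechanism applied to $X_a$ is $(1,\delta')$-DP as a function of $a$, where
$$\delta'=eq\delta\le\frac q{4n}.$$
In particular, $m\delta'\le1/4$.

**Statistics.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support in $(-1/2,1/2)^d$. For $g:V\to[-1,1]$, set
$$f_g(x)=c_\beta t^\beta\sum_{v\in V}g(v)\,\psi\Big(\frac{x-z_v}t\Big).$$
The bumps are disjoint, so $f_g\in\mathcal H^\beta$ for a small constant $c_\beta$ depending on $\beta$ and $d$. For $\beta=1$ we use instead $\psi(x)=(1-2\|x\|_\infty)_+$ and $c_1=1/2$. Since $f_g(\mathbf 0)=0$,
$$\mu_{X_a}(f_g)=\kappa\,\bar g(a),\qquad\kappa=c_\beta t^\beta\frac{mq}n\gtrsim\frac mN\,t^\beta.\tag{8}$$

### B.3 Proof of Theorem 2

Rounding $m$ down to a power of $2^k$ reduces $mR(m)^\beta$ by at most a factor $2^k$. By Lemma 1, it suffices to prove the lower bound $(m/N)R(m)^\beta$ for each such $m\le N$.

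Let $u'$ be the largest power of two with $u'\le u_m$, and put $K=1024m/u'$. Let $t$ be the largest power of two with $t\le cR(m)$. For a small constant $c$, we have $t\le s/4$, and (7) supplies at least $2048m/u_m\ge K$ points per box. If $\gamma=2$, the first term of $R(m)$ is the larger one, so we may take $w=0$.

Split the $m$ rows into $u'$ equal blocks. Independently in each block, draw the labels, a bias and the bits as in Lemma 4. Let $g_l$ agree with the bits on block $l$ and vanish elsewhere. Let $y_l$ be the average of the planted bits in that block. Consider the family
$$\mathcal F=\Big\{f_\xi=\sum_l\xi_lf_{g_l}:\ \xi\in\{-1,1\}^{u'}\Big\}\subseteq\mathcal H^\beta.$$
It has at most $2^u$ members, and $\mu_{X_a}(f_\xi)=(\kappa/u')\langle\xi,y\rangle$.

Include any coins of the answering rule in the mechanism's output. Choose $\widehat y\in[0,1]^{u'}$ to minimize
$$\max_\xi\big|\widehat\mu(f_\xi)-(\kappa/u')\langle\xi,\widehat y\rangle\big|.$$
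Since $y$ is feasible, the triangle inequality gives
$$\frac\kappa{u'}\|\widehat y-y\|_1\le2\max_{f\in\mathcal F}|\widehat\mu(f)-\mu_{X_a}(f)|.$$

Condition on all blocks other than $l$. Then $\widehat y_l$ is a function of the private output and of $g_l$. Lemma 4(i), with $m/u'$ rows, gives $\mathbb E|\widehat y_l-y_l|\ge1/8$.

The average of $\mathrm{Err}(X_a,\mathcal F)$ is therefore at least $\kappa/16$. Some fixed pair $(X_a,\mathcal F)$ has at least this error, and (8) finishes the proof. For $u=1$, Lemma 4 applies directly to the answer for $f_g$, divided by $\kappa$ and clipped to $[0,1]$. ∎

### B.4 Proof of Proposition 1

Take the largest admissible $m$, so that $mq/n\ge2^{-k-1}$.

(a) Take $w=0$ and $K=2^{k+5}$. Let $t$ be a sufficiently small constant dyadic multiple of $s$. The numbers
$$p_v=\nu\big(\psi((\cdot-z_v)/t)\big)$$
are nonnegative and sum to at most $1$. Resampling $a_i$ uniformly and applying privacy gives
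$$\sum_i\mathbb E\,p_{(i,a_i)}\le\frac eK+m\delta'\le\frac{mq}{2n}.$$

Draw $g\sim P_{a,\theta}$ and raise $\theta$ from $1/4$ to $3/4$. The mean of $\mu_{X_a}(f_g)$ increases by $\kappa/2$. The mean of $\nu(f_g)=c_\beta t^\beta\sum_vp_vg(v)$ increases by at most $\kappa/4$. For one of the two biases, the expected error is at least $\kappa/8\gtrsim N^{-\beta/k}$.

(b) Take $K=\lceil64\sqrt M\rceil$. Let $t$ be the largest power of two with $t\le c(N^2/M)^{1/(2d)}N^{-\alpha}$. For small $c$ we have $t\le cN^{-1/k}\le s/4$. The second term of (7) is at least a constant times
$$t^{-d}N^{1-\alpha d}\ge c^{-d}\sqrt M,$$
so each box has at least $K$ points.

Each atom of $\nu$ lies in at most one bump. Thus $\nu(f_g)/\kappa$, clipped to $[0,1]$, depends on at most $M$ bits of $g$. Lemma 4(ii) gives expected error at least $\kappa/8\gtrsim t^\beta$. ∎

## Appendix C. Lower bound for small circuits

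### C.1 Cryptographic tools

An *indistinguishability obfuscator* $\mathcal O$ is a polynomial-time randomized map that preserves the function computed by a circuit. The obfuscations of two equivalent circuits of equal polynomial size are computationally indistinguishable.

A *puncturable pseudorandom function* has the following property. For any fixed set $\Gamma$ of $O(1)$ inputs, its key determines a punctured key that evaluates the function outside $\Gamma$. Given the punctured key, the values on $\Gamma$ are indistinguishable from independent uniform values. Such functions exist if one-way functions do. See [18] for these notions and for the puncturing method.

We use a security parameter equal to a small fixed power of $n$. We write $\approx$ for equality up to $n^{-\omega(1)}$. Since security holds against non-uniform adversaries, these errors are uniform over all parameters held fixed.

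### C.2 Construction

Use Appendix B with $\beta=u=1$ and the largest admissible $m$. Then $K=1024m$ and $\kappa\gtrsim N^{-\alpha}$. For large $n$, all points $z_v$ lie on the grid.

Put $J=128m^2$. Let $P:[m]\to[K]$ and $P'\colon V\to[J]$ be independent puncturable pseudorandom functions. Set $a_i=P(i)$. For a multiple $\theta$ of $1/J$ in $[1/4,3/4]$, define the circuit
$$G_\theta(i,b)=\begin{cases}\mathbf 1\{P'(i,b)\le\theta J\},&b=P(i),\\ \mathbf 1\{P'(i,b)\le J/2\},&b\ne P(i).\end{cases}$$
We pad this circuit and all its variants below to a common size.

The statistic is $f_{G_\theta}$, computed with $\mathcal O(G_\theta)$ as a subroutine. Evaluating it requires rounding to $t\mathbb Z^d$, one call to the subroutine, and arithmetic on $O(\log n)$ bits. For a small enough power of $n$ as the security parameter, it is a Lipschitz circuit of at most $n^\zeta$ bits.

Let $Z$ be the mechanism's output on $X_a$. For a circuit $G$, take the answer for the statistic built from $\mathcal O(G)$, divide it by $\kappa$ and clip it to $[0,1]$. Let $D(z,G)$ be the mean of this value over the obfuscation and the answering rule, when the output is $z$. Equivalent circuits satisfy $D(z,G)\approx D(z,G')$.

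Fix $z$, the key of $P$, a set $\Gamma\subseteq V$ with $|\Gamma|\le2$, and $y\in\{0,1\}^\Gamma$. The overwritten circuit $G_\theta^{\Gamma\to y}$ is equivalent to one that uses only the key of $P'$ punctured at $\Gamma$. Hence, for any uniformly bounded function $\chi$ and a uniform $U\in[J]^\Gamma$,
$$\mathbb E\big[\chi(P'|_\Gamma)\,D(z,G_\theta^{\Gamma\to y})\big]\approx\mathbb E\chi(U)\cdot\mathbb E\,D(z,G_\theta^{\Gamma\to y}).\tag{9}$$
Also, any four values of $P'$ are jointly uniform up to negligible error.

### C.3 Proof of Theorem 3

We follow the four steps of Lemma 4, with $F(\theta)=\mathbb ED(Z,G_\theta)$.

*Step 1: differentiation.* Let $E_i$ be the event $P'(i,a_i)=\theta J+1$, and let $W=\sum_i\mathbf 1_{E_i}$. The circuits $G_\theta$ and $G_{\theta+1/J}$ differ exactly at the planted positions where $E_i$ holds. Up to negligible error,
$$D(Z,G_{\theta+1/J})-D(Z,G_\theta)\le\sum_i\mathbf 1_{E_i}\,\partial_{(i,a_i)}D(Z,G_\theta)+\tfrac32W(W-1).$$
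For $W\le1$ this follows from equivalence of circuits. For $W\ge2$ it follows from $1+W\le\frac32W(W-1)$.

Up to negligible error, $\mathbb EW(W-1)\le m^2/J^2$. Taking expectations and using (9) gives
$$J\big(F(\theta+1/J)-F(\theta)\big)\le\sum_i\mathbb E\,\partial_{(i,a_i)}D(Z,G_\theta)+\frac3{256}+o(1).\tag{10}$$

*Step 2: privacy.* Let $G_{\theta,i}$ use the threshold $J/2$ throughout row $i$, and agree with $G_\theta$ elsewhere. Implement it with the key of $P$ punctured at $i$. Define
$$h_{i,b}=\mathbb E_{P'}\,\partial_{(i,b)}D(Z,G_{\theta,i}).$$
This is a function of $Z$, $b$ and the punctured key. By equivalence of circuits, the $i$th summand of (10) is $\approx\mathbb Eh_{i,a_i}$.

Let $b$ be uniform on $[K]\setminus\{a_i\}$. Both $\mathbb Eh_{i,a_i}$ and $\mathbb Eh_{i,b}^2$ are means of bounded polynomial-time tests whose input is the punctured key and $a_i$. Each test builds $X_a$, runs the mechanism and samples the required obfuscations. For the square, it multiplies two samples that are independent given $Z$, $b$ and the punctured key.

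Both means therefore change negligibly when $a_i$ is replaced by an independent uniform label. After that replacement, (4) holds conditionally on the punctured key. Returning to the original experiment, we obtain
$$\mathbb Eh_{i,a_i}\le e\,(\mathbb Eh_{i,b}^2)^{1/2}+\delta'+n^{-\omega(1)}.\tag{11}$$

*Step 3: orthogonality.* Fix $Z=z$ and the key of $P$. For $b\ne a_i$, let $\Gamma=\{(i,b),(i,a_i)\}$ and
$$D_{yy'}=\mathbb E\,D(z,G_\theta^{\Gamma\to(y,y')}).$$
Each of the circuits $G_\theta$, $G_{\theta,i}^{(i,b)\to0}$ and $G_{\theta,i}^{(i,b)\to1}$ is equivalent to one of these four overwritten circuits. Which one is determined by $P'|_\Gamma$. Thus (9) gives the analogue of (5):
$$\mathbb E[D(z,G_\theta)\phi_{i,b}(G_\theta)]\approx\frac12\sum_{y'}(D_{1y'}-D_{0y'})\approx h_{i,b}.$$

A product of two functions $\phi_{i,b}$ involves at most four values of $P'$. Their inner products are therefore the same as in Lemma 4, up to negligible error. Put $H=\sum_i\sum_{b\ne a_i}h_{i,b}^2$. This sum has polynomially many terms, so
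$$H\approx\mathbb E\Big[D(z,G_\theta)\sum_i\sum_{b\ne a_i}h_{i,b}\,\phi_{i,b}(G_\theta)\Big]\le\Big(\frac{16}3H+n^{-\omega(1)}\Big)^{1/2}.$$
Hence $H\le16/3+o(1)$.

*Step 4: conclusion.* By (10), (11) and Cauchy–Schwarz,
$$J\big(F(\theta+1/J)-F(\theta)\big)\le e\sqrt{\frac{16m}{3(K-1)}}+\frac14+\frac3{256}+o(1)<0.46$$
for large $n$. Summing $J/2$ increments gives $F(3/4)-F(1/4)\le0.23$.

The mean of $\mu_{X_a}(f_{G_\theta})/\kappa$ is $\approx\theta$. For one of $\theta\in\{1/4,3/4\}$, the expected error is therefore at least $\kappa/8\gtrsim N^{-\alpha}$. Fixing the keys and the obfuscator's coins gives the required dataset and circuit.

For signed synthetic data, omit the obfuscator. The answer $\nu(f_{G_\theta})$ depends only on the values of $G_\theta$. The whole experiment, including its clipped error, can thus be run in polynomial time with oracle access to $P$ and $P'$. Replacing them by random functions changes the expected clipped error negligibly, and Lemma 4 then applies. This argument uses only one-way functions. ∎
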